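# A Short Convergence Proof for Distributed Blind Calibration in Lossy Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence of the blind calibration algorithm of Stanković, Stanković and Johansson. For sensors with nonzero gains, a digraph with a spanning tree and a sufficiently exciting signal, the gains and offsets reach consensus with probability one. In the noiseless case this is proved for small constant steps and a signal that is either i.i.d. with finite variance or bounded and mixing. With outages and finite-variance noise, it is proved for stochastic approximation steps and the instrumental variable algorithm with a bounded mixing signal. In the absence of measurement noise, the basic algorithm with an i.i.d. signal of finite fourth moment is also covered. Convergence holds in the mean square sense when the signal and the measurement noise have finite fourth moments. The proof rests on a factorization of the system matrix, a maximum principle and, for lossy networks, one pathwise inequality. Examples show that the fourth moment conditions, which the original statements do not list, cannot be omitted, and that the original formula for the mean of the limit can fail under measurement noise.

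## 1 Introduction

Sensors in a large network can rarely be calibrated one at a time against a known stimulus. *Blind calibration* instead uses the redundancy in their readings of an unknown signal [1, 2]. Stanković, Stanković and Johansson [3] proposed a distributed recursion in which each sensor adjusts an affine correction so as to match the outputs of its neighbors. Their main result is that the corrected gains and offsets reach *consensus*, in the mean square sense and with probability one (w.p.1), in both noiseless and lossy networks.

The proof in [3] obtains the spectrum of the mean system matrix from block diagonal dominance and M-matrix theory. It then constructs a decoupling transformation and checks, entry by entry, that this also decouples the random matrices. In the lossy case it derives coupled moment inequalities and concludes by results from the stochastic consensus literature. The asynchronous extension [4] also uses block diagonal dominance; see [5] for a survey. We know of no earlier proof that avoids it.

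In this paper these steps are replaced by three observations.

1. The system matrix factors as $M(\Gamma\otimes Q)$. Here $M$ describes the sensors, $\Gamma$ the graph and $Q$ the signal. The decoupling is then immediate, and the noiseless limit is explicit.
2. Stability follows by inspecting the node at which an eigenvector is largest.
3. Once the accumulated noise is subtracted, the lossy recursion contracts along almost every sample path. One inequality then gives boundedness and both modes of convergence.

Theorem 1 below covers Theorems 1–3 of [3]. Theorem 2 and Remark 2 cover Theorems 4–6, and Theorem 3 covers Theorems 7 and 8. We do not treat the convergence rate corollary of [3]. Some statements of [3] are false if read literally, and we prove them with the following corrections.

- Mean square convergence requires finite fourth moments of the signal and of the measurement noise (Examples 1 and 3). The proofs in [3] use these moments tacitly. Convergence w.p.1 in Theorems 2, 3 and 6 of [3] is proved here under the moments stated there.
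- With an i.i.d. signal and communication noise, we assume a fourth moment of the signal for convergence w.p.1 as well. A second moment is not enough (Example 2).
- The formula for the mean of the limit in [3, Theorem 6] is false in general (Example 4). We prove it when there is no measurement noise.

All theorem numbers and critical remarks refer to the 2013 arXiv text of [3], not to its journal version.

The closest result to our Lemma 1 is due to Trinh, Vu, Tran and Ahn [6]. For connected *undirected* graphs, they locate the spectrum of $M(\Gamma\otimes I)$ and obtain the matrix-weighted average in (7). Propagating a maximum along arcs is the classical argument for irreducibly dominant matrices [7]. Conditioning on a slightly earlier time is standard in adaptive filtering [8] and is also used in [3]. Pathwise comparison with the accumulated noise is standard in stochastic approximation [9].

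Section 2 recalls the algorithm and factors it. Sections 3 and 4 treat noiseless and lossy networks, and Section 5 treats fixed sensors. Section 6 contains the counterexamples. The two lemmas are proved in the Appendix.

### 1.1 Notation and Definitions

The symbol $\otimes$ is the Kronecker product, $\mathbf 1$ is the vector of ones, and $\|X\|_r=(E|X|^r)^{1/r}$. A linear map is *Hurwitz* if all its eigenvalues have negative real parts. The letter $C$ denotes finite constants that may change from line to line. They do not depend on time indices or, in Section 3, on the step size.

We use one martingale inequality. Let $(N_k,\mathcal G_k)$ be a martingale in a Euclidean space with $N_0=0$, and put $\sigma^2=\sum_k E\{|N_{k+1}-N_k|^2\mid\mathcal G_k\}$. Then

$$\big\|\sup_k|N_k|\big\|_r\le 3\|\sigma\|_r,\qquad r\in\{1,2\}.\tag{1}$$

For $r=2$ this follows from Doob's inequality. For $r=1$ it is due to Burkholder and Gundy [10], and the short proof is recalled in the Appendix.

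## 2 Problem Formulation and the Algorithm

Sensor $i\in\{1,\dots,n\}$ reads $y_i(t)=\alpha_ix(t)+\beta_i+\eta_i(t)$, where $x$ is the unknown signal and $\eta_i$ is measurement noise. We assume $\alpha_i\neq0$, as is implicit in [3]. The sensor outputs $z_i(t)=a_i(t)y_i(t)+b_i(t)$. Starting from a deterministic value, it updates $\theta_i=[a_i\ \ b_i]^T$ by

$$\theta_i(t+1)=\theta_i(t)+\delta(t)\sum_{j\ne i}\gamma_{ij}u_{ij}(t)\,[z_j(t)-z_i(t)+\xi_{ij}(t)]\begin{bmatrix}y_i(t-d)\\1\end{bmatrix}.\tag{2}$$

Here $\gamma_{ij}\ge0$ are weights, $u_{ij}(t)\in\{0,1\}$ indicates a successful transmission, and $\xi_{ij}(t)$ is communication noise. The delay $d=0$ gives the basic algorithm, and $d\ge1$ gives the *instrumental variable* algorithm. Samples are available from time $-d$ on. Let $\mathcal F_t$ be generated by the values of $x,\eta,\xi,u$ at times *strictly before* $t$.

Let $\Gamma(t)$ have off-diagonal entries $\gamma_{ij}u_{ij}(t)$ and zero row sums, and let $\Gamma=E\{\Gamma(t)\}$. The communication graph has an arc from $j$ to $i\ne j$ when $\Gamma_{ij}>0$. Put

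$$L_i=\begin{bmatrix}\alpha_i&0\\\beta_i&1\end{bmatrix},\qquad M_i=L_iL_i^T>0,\qquad v(t)=\begin{bmatrix}x(t)\\1\end{bmatrix},\qquad v_i(t)=\begin{bmatrix}x(t)+\eta_i(t)/\alpha_i\\1\end{bmatrix}.$$

The vector $\rho_i=L_i\theta_i=[g_i\ \ f_i]^T$ consists of the corrected gain and offset. We have $[y_i\ \ 1]^T=L_i^Tv_i$ and $z_i=v_i^T\rho_i$. Multiplying (2) by $L_i$ and stacking the $\rho_i$ therefore gives

$$\rho(t+1)=\rho(t)+\delta(t)[B(t)\rho(t)+\nu(t)],\tag{3}$$

with blocks

$$B_{ij}(t)=\Gamma_{ij}(t)\,M_i\,v_i(t-d)\,v_j(t)^T,\qquad \nu_i(t)=M_i\,v_i(t-d)\sum_{j\ne i}\Gamma_{ij}(t)\xi_{ij}(t).\tag{4}$$

Let $M=\mathrm{diag}\{M_1,\dots,M_n\}$. For any $2\times2$ matrix $Q$, define

$$B_Q=M(\Gamma\otimes Q),\qquad \mathcal K=\ker(\Gamma\otimes I_2),\qquad \mathcal S=\mathrm{range}\,M(\Gamma\otimes I_2).$$

Since $\Gamma\otimes Q=(I_n\otimes Q)(\Gamma\otimes I_2)=(\Gamma\otimes I_2)(I_n\otimes Q)$,

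$$\text{every }B_Q\text{ vanishes on }\mathcal K\text{ and has its range in }\mathcal S.\tag{5}$$

## 3 Convergence Analysis: Noiseless Case

We keep the assumption labels of [3]. Write $\bar x=E\{x(t)\}$ and $m(k)=E\{x(t)x(t-k)\}$.

**A1)** $\delta(t)=\delta>0$ is constant.

**A2)** The signal is i.i.d. with a finite second moment.

**A2′)** The signal is bounded, weakly stationary and mixing in the following sense. For each fixed $k\ge0$, the conditional means of $x(t)$ and $x(t)x(t-k)$, given the signal up to time $t-\tau$, tend to $\bar x$ and $m(k)$ as $\tau\to\infty$. The convergence is uniform in $t$ and almost surely uniform in the sample path.

**A3)** The graph has a spanning tree, that is, a node from which all nodes are reachable.

**A4)** $m(d)>\bar x^2$ for the delay $d$ used in (2). For $d\ge1$ this is A4′ of [3].

Assumption A4 says exactly that the symmetric matrix

$$R=E\{v(t-d)v(t)^T\}=\begin{bmatrix}m(d)&\bar x\\\bar x&1\end{bmatrix}$$

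is positive definite.

**Lemma 1.** *For any graph and any symmetric $R>0$, the restriction of $B_R$ to $\mathcal S$ is Hurwitz, and $\mathbb R^{2n}=\mathcal K\oplus\mathcal S$.*

The proof is in the Appendix. Let $\Pi$ be the projection onto $\mathcal K$ along $\mathcal S$. It is the spectral projection of $B_R$ at zero, written $i_1\pi_1+i_2\pi_2$ in [3].

To identify $\Pi$, suppose that $\Gamma z=0$. At a node where $z$ is maximal, every term of $\sum_j\Gamma_{ij}(z_j-z_i)$ is nonpositive, so every term vanishes. The same argument applies to $-z$. Hence

$$\text{if }\Gamma z=0\text{ and }z\text{ is extremal at }i,\text{ then }z_j=z_i\text{ whenever }i\text{ is reachable from }j.\tag{6}$$

Under A3, therefore, $\mathcal K=\{\mathbf 1\otimes w:w\in\mathbb R^2\}$ is the set of consensus states. Let $q$ be a probability vector with $q^T\Gamma=0$. The map $\rho\mapsto\sum_iq_iM_i^{-1}\rho_i$ vanishes on $\mathcal S$, so under A3

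$$\Pi\rho=\mathbf 1\otimes\Big(\sum_iq_iM_i^{-1}\Big)^{-1}\sum_iq_iM_i^{-1}\rho_i.\tag{7}$$

We now fix a norm and a time lag for use in both convergence proofs. By Lemma 1 and Lyapunov's theorem, there are $c>0$ and an inner product on $\mathcal S$ such that $\langle e,B_Re\rangle\le-3c|e|^2$. Extend this inner product to $\mathbb R^{2n}$ so that $\mathcal K\perp\mathcal S$. By continuity and by expanding the square, there are $\varepsilon>0$ and $\delta_0\in(0,1/c)$ such that

$$\langle e,B_Qe\rangle\le-2c|e|^2,\qquad |(I+\delta B_Q)e|\le(1-c\delta)|e|\tag{8}$$

for all $e\in\mathcal S$, $\|Q-R\|\le\varepsilon$ and $0\le\delta\le\delta_0$. Next choose $\tau$ such that

$$R(t)=E\{v(t-d)v(t)^T\mid\mathcal F_{t-\tau}\}\quad\text{satisfies}\quad\|R(t)-R\|\le\varepsilon\quad(t\ge\tau).\tag{9}$$

Under A2 with $d=0$ we take $\tau=0$. Under A2′ we take a sufficiently large $\tau>d$.

**Theorem 1.** *Let $d=0$, with no noise and no outages. Assume A1, A4, and either A2 or A2′. For all sufficiently small $\delta$, $\rho(t)\to\Pi\rho(0)$ w.p.1 and in $L^1$. If $E\{x(t)^4\}<\infty$, which is automatic under A2′, the convergence also holds in the mean square sense. Under A3 the limit is the consensus state given by (7).*

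**Proof.** Here $B(t)=B_{v(t)v(t)^T}$. By (5), the error $e(t)=\rho(t)-\Pi\rho(0)$ stays in $\mathcal S$ and satisfies $e(t+1)=(I+\delta B(t))e(t)$.

Assume A2. For a unit vector $e\in\mathcal S$, the triangle inequality and the bound $\sqrt{1+s}\le1+s/2$ give

$$|(I+\delta B(t))e|\le1+\delta\langle e,B(t)e\rangle+\min\{2\delta\|B(t)\|,\ \delta^2\|B(t)\|^2\}.$$

Since $E\|B(t)\|<\infty$, the last term has mean $o(\delta)$ by dominated convergence. The matrix $B(t)$ has mean $B_R$ and is independent of $e(t)$. Thus (8) yields $E|e(t+1)|\le(1-c\delta)E|e(t)|$ for small $\delta$. If $E\{x(t)^4\}<\infty$, expanding the square also yields

$$E|e(t+1)|^2\le(1-2c\delta+C\delta^2)\,E|e(t)|^2.\tag{10}$$

Assume A2′. Then $B(t)$ is bounded, so $|e(t)-e(t-\tau)|\le C\delta|e(t-\tau)|$ for $t\ge\tau$ and $\delta\le1$. For small $\delta$, the numbers $|e(t)|^2$ and $|e(t-\tau)|^2$ are therefore within a factor of two of each other, and

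$$|e(t+1)|^2\le|e(t)|^2+2\delta\langle e(t-\tau),B(t)e(t-\tau)\rangle+C\delta^2|e(t)|^2.$$

Condition on $\mathcal F_{t-\tau}$. By (8) and (9), the inner product has mean at most $-2cE|e(t-\tau)|^2\le-cE|e(t)|^2$. Hence (10) holds again.

In every case $E|e(t)|$ decays geometrically for small $\delta$. So $\sum_t|e(t)|<\infty$ w.p.1, and $e(t)\to0$ w.p.1. Inequality (10) gives the mean square statement. ∎

**Remark 1.** In [3], stability is deduced from the criterion that a matrix with Hurwitz, quasi-dominating diagonal blocks is Hurwitz (Lemma 2 there). The criterion fails in that generality. Take

$$A_{11}=A_{22}=\begin{bmatrix}-1&3\\-3&-1\end{bmatrix},\qquad A_{12}=A_{21}=2I_2.$$

Then $\|A_{11}^{-1}A_{12}\|=2/\sqrt{10}<1$ in the spectral norm, but the block matrix has the eigenvalues $1\pm3\sqrt{-1}$. Lemma 1 above shows that the spectral conclusion drawn in [3] is nevertheless correct.

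## 4 Convergence Analysis: Communication Errors and Measurement Noise

Outages and both kinds of noise are treated together, under the following assumptions. Any of these disturbances may be absent.

**A5)** The arrays $u(t)$ are i.i.d.

**A6)** The arrays $\xi(t)$ are i.i.d. with zero mean and finite variance.

**A7)** The processes $x,u,\xi,\eta$ are mutually independent.

**A8)** The steps are deterministic, with $\delta(t)>0$, $\sum_t\delta(t)=\infty$ and $\sum_t\delta(t)^2<\infty$.

**A9)** The vectors $\eta(t)$ are i.i.d. with zero mean and finite variance.

We consider two cases:

- **(i)** $d=0$, $\eta=0$, and A2 holds with $E\{x(t)^4\}<\infty$;
- **(ii)** $d\ge1$ and A2′ holds.

By A7, including the disturbances in $\mathcal F_{t-\tau}$ does not affect (9). In case (ii), the variables $u(t)$, $\xi(t)$, $\eta(t)$ and $\eta(t-d)$ are independent of one another and of the pair $(x,\mathcal F_{t-\tau})$. In both cases, (4) therefore gives

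$$A(t):=E\{B(t)\mid\mathcal F_{t-\tau}\}=B_{R(t)},\qquad E\{\|B(t)\|^2+|\nu(t)|^2\mid\mathcal F_{t-\tau}\}\le C.\tag{11}$$

For $t\ge\tau$, write (3) as

$$\rho(t+1)=(I+\delta(t)A(t))\rho(t)+\delta(t)[\mu(t)+\chi(t)],\tag{12}$$

where

$$\mu(t)=[B(t)-A(t)]\rho(t-\tau)+\nu(t),\qquad \chi(t)=[B(t)-A(t)][\rho(t)-\rho(t-\tau)].$$

Let $r=2$ if $E|\eta(t)|^4<\infty$, and $r=1$ otherwise. Put

$$\kappa(t)=\big\|1+\max_{s\le t}|\rho(s)|\big\|_r.$$

The term $\chi(t)$ is small because $\rho$ moves little in $\tau$ steps.

**Lemma 2.** *Under A4–A9, in either case, $\kappa(t)<\infty$ for every $t$, and*
$$\|\chi(t)\|_r\le C\kappa(t)\sum_{s=t-\tau}^{t-1}\delta(s)\qquad(t\ge\tau).$$

For bounded disturbances this is immediate from (3). The Appendix treats the general case.

**Theorem 2.** *Assume A4–A9 and either (i) or (ii). Then $\rho(t)$ converges w.p.1 and in $L^1$ to a random vector $\rho_\infty\in\mathcal K$, which is a consensus state under A3. If $E|\eta(t)|^4<\infty$, the convergence also holds in the mean square sense. If $\eta=0$, then $E\{\rho_\infty\}=\Pi\rho(0)$.*

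**Proof.** Take $T\ge\tau$ so large that $\delta(t)\le\delta_0$ for $t\ge T$. Define the accumulated noise and its running maximum by

$$U_T(t)=\sum_{s=T}^{t-1}\delta(s)[\mu(s)+\chi(s)],\qquad U_T^*(t)=\max_{T\le s\le t}|U_T(s)|.$$

*The pathwise inequality.* Let $e(t)=\rho(t)-\Pi\rho(T)-U_T(t)$. Then $e(T)\in\mathcal S$, and (5) and (12) give

$$e(t+1)=(I+\delta(t)A(t))e(t)+\delta(t)A(t)U_T(t).$$

Thus $e(t)$ stays in $\mathcal S$. By (8) and (9),

$$|e(t+1)|\le(1-c\delta(t))|e(t)|+C\delta(t)U_T^*(t).$$

Since $U_T^*$ is nondecreasing, induction on $t$ yields

$$|\rho(t)-\Pi\rho(T)|\le|\rho(T)|\prod_{s=T}^{t-1}(1-c\delta(s))+C\,U_T^*(t).\tag{13}$$

*The size of the noise.* The vector $\mu(s)$ is $\mathcal F_{s+1}$-measurable. By (11) and A6,

$$E\{\mu(s)\mid\mathcal F_{s-\tau}\}=0,\qquad E\{|\mu(s)|^2\mid\mathcal F_{s-\tau}\}\le C(1+|\rho(s-\tau)|)^2.$$

Splitting $s$ into residue classes modulo $\tau+1$ therefore writes $\sum\delta(s)\mu(s)$ as a sum of $\tau+1$ martingales. Apply (1) to each of them, and apply Lemma 2 to the terms $\chi(s)$. This gives

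$$\|U_T^*(t)\|_r\le\epsilon_T\,\kappa(t),\qquad \epsilon_T=C\Big(\sum_{s\ge T}\delta(s)^2\Big)^{1/2}+C\sum_{s\ge T}\sum_{k=1}^{\tau}\delta(s)\delta(s-k).\tag{14}$$

By A8 and the Cauchy–Schwarz inequality, $\epsilon_T\to0$ as $T\to\infty$.

*Convergence.* Inequalities (13) and (14) give $\kappa(t)\le2\kappa(T)+C\epsilon_T\kappa(t)$ for $t\ge T$. Choosing one $T$ with $C\epsilon_T\le1/2$ shows that $\kappa$ is bounded, that is, $\sup_t|\rho(t)|\in L^r$.

Now (14) gives $\|U_T^*(\infty)\|_r\to0$, so $\liminf_TU_T^*(\infty)=0$ w.p.1 by Fatou's lemma. The product in (13) tends to zero by A8, and hence

$$\limsup_{t\to\infty}|\rho(t)-\Pi\rho(T)|\le C\,U_T^*(\infty)\quad\text{for all large }T.$$

Therefore $\rho(t)$ is a Cauchy sequence w.p.1, and its limit lies in the closed subspace $\mathcal K$. Dominated convergence gives convergence in $L^r$.

Finally, suppose $\eta=0$. Then $E\{B(t)\mid\mathcal F_t\}$ has the form $B_Q$, and $\Pi B_Q=0$ by (5). So $E\{\Pi\rho(t)\}$ is constant, and $E\{\rho_\infty\}=\Pi\rho(0)$. ∎

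**Remark 2.** Theorem 5 of [3] concerns an i.i.d. signal, $d=0$, no outages, and mutually independent noises $\eta_i$ with known variances $\sigma_i^2$. There the term $-\delta(t)\Gamma_{ii}\,\mathrm{diag}\{\sigma_i^2,0\}\,\theta_i(t)$ is added to (2). This adds $-\Gamma_{ii}M_i\,\mathrm{diag}\{\sigma_i^2/\alpha_i^2,0\}$ to $B_{ii}(t)$, which makes the mean of $B(t)$ equal to $B_R$. If $x$ and $\eta$ have finite fourth moments, then (11) holds with $\tau=0$. The proof of case (i) then applies unchanged, including the formula for the mean.

## 5 Calibration with Fixed Sensors

Suppose that the nodes of a nonempty set $\mathcal N^f$ do not update, so that their rows of $\Gamma(t)$ vanish. Let $\tilde\rho^f$ stack their constant parameters. Split the remaining rows of $\Gamma$ into $\Gamma^f$, formed by the columns outside $\mathcal N^f$, and $\tilde\Gamma^f$, formed by the columns in $\mathcal N^f$.

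**Theorem 3.** *Let the hypotheses of Theorem 1 or Theorem 2 hold, and let every node be reachable from some node of $\mathcal N^f$. Then the parameters of the remaining nodes converge, in the senses given by that theorem, to*
$$-\big((\Gamma^f)^{-1}\tilde\Gamma^f\otimes I_2\big)\tilde\rho^f.$$

**Proof.** A null vector of $\Gamma^f$, extended by zeros, is a null vector of $\Gamma$ that vanishes on $\mathcal N^f$. By (6), its maximum and minimum are both zero. So $\Gamma^f$ is invertible.

The limit of $\rho(t)$ lies in $\mathcal K$ and equals $\tilde\rho^f$ on $\mathcal N^f$. Its remaining part $\rho^f$ thus solves $(\Gamma^f\otimes I_2)\rho^f+(\tilde\Gamma^f\otimes I_2)\tilde\rho^f=0$. ∎

With outages, the weights in this formula are the mean weights $\gamma_{ij}P\{u_{ij}(t)=1\}$. The formula in [3, Theorem 8] should be read in this way.

## 6 Examples

These examples justify the corrections listed in the Introduction and are not used in the proofs. In all of them $n=2$, $\beta_i=0$, $\theta_i(0)=[1\ \ 0]^T$, and there are no outages. Unless stated otherwise, $\alpha_i=1$ and the noises vanish.

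In Examples 1–3 we take $\gamma_{12}=0$ and $\gamma_{21}=1$, and write $\rho_2=[g\ \ f]^T$. Consensus then means $[g\ \ f]\to[1\ \ 0]$.

**Example 1 (fourth moment of the signal).** Let $d=0$ and $\alpha_2=2$. Let $x$ be i.i.d. with $E\{x^2\}<\infty=E\{x^4\}$. Then $g(0)=2$ and

$$g(t+1)=g(t)-4\delta(t)x(t)\,[(g(t)-1)x(t)+f(t)].$$

On the event $g(t)\ne1$, this is a polynomial of degree two in the independent variable $x(t)$. Hence $P\{g(t)\ne1\}>0$ implies $E\{g(t+1)^2\}=\infty$. By induction, $E\{g(t)^2\}=\infty$ for all $t\ge1$, whatever the step sizes.

**Example 2 (convergence w.p.1 with communication noise).** Let $d=0$ and $\delta(t)=(t+1)^{-3/5}$, and let $\xi_{21}$ be standard Gaussian. Let $x$ be i.i.d. with a density and with $E\{x^2\}<\infty=E|x|^{20/9}$. Given the signal, $\rho_2(t)-\rho_1$ is a centered Gaussian vector. Its covariance satisfies

$$P(t+1)=(I-\delta vv^T)P(t)(I-\delta vv^T)+\delta^2vv^T,$$

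where $\delta=\delta(t)$ and $v=v(t)$. If $P(t)\ge a\delta I$ with $0<a\le1/2$, then

$$P(t+1)\ge a\delta I+a\delta^3(v^Tv)\,vv^T.$$

Since $x(0)\ne x(1)$ w.p.1, we have $P(2)>0$. The steps decrease, so this bound holds for all $t\ge2$, with some $a>0$ depending on the signal. Thus $\operatorname{tr}P(t+1)\ge a(t+1)^{-9/5}x(t)^4$.

By the Borel–Cantelli lemma, the right side exceeds $a$ infinitely often w.p.1. Given the signal, the error therefore does not tend to zero even in probability. So convergence w.p.1 fails.

**Example 3 (fourth moment of the measurement noise).** Let $d=1$, and let $x$ satisfy A2′ and A4. Let $\eta_2$ be centered, with a density and with $E\{\eta_2^2\}<\infty=E\{\eta_2^4\}$. Two steps of (2) show that $g(t+1)$ is a quadratic polynomial in $\eta_2(t-1)$. Its coefficients are independent of $\eta_2(t-1)$, and the leading one is

$$\delta(t)\,\delta(t-1)\,g(t-1)\,[1+y_2(t)y_2(t-2)].$$

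The bracket is nonzero w.p.1, and $g(0)=1$. As in Example 1, $E\{g(t)^2\}=\infty$ for every even $t\ge2$.

**Example 4 (mean of the limit).** Let $\gamma_{12}=\gamma_{21}=1$ and $d=1$. Let $x(t)=s(t)+s(t-1)$, where all the $s(t)$, $\eta_1(t)$, $\eta_2(t)$ are independent symmetric signs. Assumptions A2′, A3 and A4 hold. Take any steps satisfying A8.

Put $\Delta=z_2-z_1$, $\zeta=\eta_1-\eta_2$ and $G(t)=E\{g_1(t)+g_2(t)\}$. By (2),

$$G(t+1)-G(t)=\delta(t)\,E\{\Delta(t)\zeta(t-1)\},$$

and $G(1)=G(0)=2$. For $t\ge1$, substituting the preceding update into $\Delta(t)$ gives

$$E\{\Delta(t)\zeta(t-1)\}=-\delta(t-1)\,E\big\{\zeta(t-1)\Delta(t-1)\,[2+x(t)(y_1(t-2)+y_2(t-2))]\big\}.$$

Averaging over $\eta(t-1)$ replaces $\zeta(t-1)\Delta(t-1)$ by $-g_1(t-1)-g_2(t-1)$. Also, $x(t)$ is centered and independent of $\mathcal F_{t-1}$. Hence

$$G(t+1)=G(t)+2\delta(t)\delta(t-1)G(t-1).$$

The limiting common gain therefore has mean at least $1+2\delta(0)\delta(1)$. The formula in [3, Theorem 6] gives $1$, since $\Pi\rho(0)=\rho(0)$. The discrepancy arises because the instrument contains $\eta(t-d)$, which has already influenced $\rho(t)$.

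## 7 Conclusion

The calibration recursion separates into a sensor factor, a graph factor and a signal factor. The first two determine the invariant subspaces and the noiseless limit, while positive definiteness of the mean signal factor gives stability. Under the excitation and moment conditions stated above, the noiseless theorem follows from a one-step estimate, and the lossy theorem follows from inequality (13). Connectivity is needed only to identify the limit, so networks with fixed sensors require no separate convergence analysis.

## Appendix

### A.1 Proof of Lemma 1

Suppose that $B_Re=\lambda e$ with $\operatorname{Re}\lambda\ge0$, where $e$ lies in the complexification of $\mathcal S$. We show that $e=0$. The $i$-th block of the equation is

$$\lambda M_i^{-1}e_i=\sum_{j\ne i}\Gamma_{ij}R(e_j-e_i).$$

Write $|w|_R^2=w^*Rw$, and choose $i$ with $|e_i|_R$ maximal. Multiplying by $2e_i^*$ and taking real parts gives

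$$0\le2\operatorname{Re}\lambda\;e_i^*M_i^{-1}e_i=\sum_{j\ne i}\Gamma_{ij}\big(|e_j|_R^2-|e_i|_R^2-|e_j-e_i|_R^2\big).$$

Every term on the right is nonpositive, so $e_j=e_i$ whenever $\Gamma_{ij}>0$. The same reasoning applies at each node of $J=\{j:e_j=e_i\}$. Thus no arc enters $J$ from outside.

The restriction of $\Gamma$ to $J$ is therefore the generator of a finite Markov chain. A stationary distribution of this chain, extended by zeros, gives a probability vector $q$ supported on $J$ with $q^T\Gamma=0$. Since $e$ is in the range of $M(\Gamma\otimes I_2)$,

$$0=\sum_jq_jM_j^{-1}e_j=\Big(\sum_jq_jM_j^{-1}\Big)e_i.$$

The matrix in parentheses is positive definite. So $e_i=0$, and $e=0$ by maximality.

Hence $B_R$ is Hurwitz on $\mathcal S$. It vanishes on $\mathcal K$, so $\mathcal K\cap\mathcal S=\{0\}$. The two dimensions add up to $2n$ by the rank–nullity theorem. ∎

### A.2 Proof of Lemma 2

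In case (i), $\chi=0$. Also $\kappa(t)<\infty$, because $B(t)$ and $\nu(t)$ are square integrable and independent of $\rho(t)$.

In case (ii), we carry the last $d$ noise values along as a weight. Put

$$h(t)=1+|\eta(t)|,\qquad H(t)=h(t-d)\cdots h(t-1),\qquad Y(t)=\|H(t)(1+|\rho(t)|)\|_r.$$

For $s<0$, set $\rho(s)=\rho(0)$ and $\delta(s)=Y(s)=0$. For $\max\{0,t-\tau\}\le s<t$, equations (3) and (4) and the bound $h\ge1$ give

$$|\rho(s+1)-\rho(s)|\le C\delta(s)\,h(s)h(s-d)(1+|\xi(s)|)(1+|\rho(s)|),$$

$$H(t)\,h(s-d)\le H(s)\,h(s)\cdots h(t-1).$$

The product $h(s)\cdot h(s)\cdots h(t-1)\,(1+|\xi(s)|)$ is independent of $\mathcal F_s$. Its $L^r$ norm is at most $C$, because $E|\eta|^{2r}<\infty$. Combining the two inequalities and summing over $s$ gives

$$Z(t):=\|H(t)[\rho(t)-\rho(t-\tau)]\|_r\le C\sum_{s=t-\tau}^{t-1}\delta(s)Y(s).\tag{15}$$

Since $\tau>d$, the weight $H(t)$ is independent of $\rho(t-\tau)$. Therefore

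$$Y(t)\le C\,\big\|1+|\rho(t-\tau)|\big\|_r+Z(t).$$

By induction every $Y(t)$ is finite, and so is every $\kappa(t)$. As $\delta(t)\to0$, we also have $Y(t)\le C\kappa(t)+\frac12\max_{s<t}Y(s)$ for large $t$. Since $\kappa\ge1$ is nondecreasing, a second induction gives $Y(t)\le C\kappa(t)$ for all $t$.

Finally, $|\chi(t)|\le Ch(t)H(t)|\rho(t)-\rho(t-\tau)|$, and $h(t)$ is independent of $\mathcal F_t$. Thus $\|\chi(t)\|_r\le CZ(t)$, and (15) completes the proof. ∎

### A.3 Proof of (1) for $r=1$

Fix $\lambda>0$. Stop the martingale just before the running sum of conditional variances exceeds $\lambda^2$. This is a stopping time, because that sum is predictable. Kolmogorov's inequality for the stopped martingale gives

$$P\{\sup_k|N_k|>\lambda\}\le P\{\sigma>\lambda\}+\lambda^{-2}E\min\{\sigma^2,\lambda^2\}.$$

Integrating over $\lambda>0$ gives $E\sup_k|N_k|\le3E\sigma$. ∎
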